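# Dimension-Free Laplacian Concentration for Random Signed Graphs and a Sharp Threshold for the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the normalized Laplacian of a random graph with independent edges and signs concentrates in operator norm. The edge probabilities may be any numbers in $[0,1/2]$ for which the least expected degree $\delta$ is at least one, and the sign probabilities are unrestricted. Let $R$ be the largest two-step return probability of simple random walk on the sampled graph. We prove that the Laplacian concentrates if and only if $R\to0$ in probability. Up to universal constants, the expected deviation lies between $\mathbb E\sqrt R$ and $(\mathbb E\sqrt R)^{2/3}$, and the exponent $2/3$ is optimal. With probability $1-O(e^{-\delta})$ the deviation is $O(\sqrt R+\delta^{-1/2})$. These bounds involve neither the number of nodes nor the largest degree. We deduce that in every such model with $\delta\to\infty$, the sharp threshold for concentration is the threshold at which isolated edges disappear. The results also cover unsigned and magnetic graphs. They locate the exact density above which the spectral gap of the signed stochastic block model converges to twice the sign-flip probability.

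**MSC2020:** 05C80, 60B20, 05C22, 62H30

**Keywords:** signed graphs, normalized Laplacian, matrix concentration, inhomogeneous random graphs, sharp thresholds, synchronization

## 1. Introduction

Graphs with positive and negative edges have modeled agreement and conflict since the balance theory of Cartwright and Harary [2]. A standard way to find factions in such a graph is to compute the bottom of the spectrum of its normalized Laplacian. The normalization is meant to cope with very unequal degrees. Guarantees for the method rest on showing that the Laplacian of a random graph is close to a deterministic matrix.

We work with inhomogeneous Erdős–Rényi signed graphs. Each pair $ij$ of nodes in $[n]$ is an edge with probability $p_{ij}$ and has a negative sign with probability $s_{ij}$, all independently. Let $A$ be the signed adjacency matrix and $D$ the diagonal matrix of degrees $d_i$. Write $\bar A,\bar D,\bar d_i$ for their means, and put
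$$\mathcal L=I-D^{-1/2}AD^{-1/2},\qquad \bar{\mathcal L}=I-\bar D^{-1/2}\bar A\bar D^{-1/2},\qquad \delta=\min_i\bar d_i .$$
Robertson [18] asks which $p_{ij}$ and $s_{ij}$ make $\mathcal L$ close to $\bar{\mathcal L}$. For unsigned graphs this is Question 1.1 of Le, Levina and Vershynin [13].

The known answers are sufficient conditions of two kinds. Those that allow arbitrary degrees give the rate $\sqrt{\log n/\delta}$, which does not tend to zero at logarithmic degree. Those that reach logarithmic degree need $n\max p_{ij}$ to be close to $\delta$, which excludes the graphs for which one normalizes.

We give a necessary and sufficient condition. It involves a single statistic of the underlying unsigned graph,
$$R=\max_iR_i,\qquad R_i=\sum_{j\sim i}\frac1{d_id_j}.$$
Here $R_i$ is the probability that simple random walk started at $i$ is back at $i$ after two steps. In the next three statements $p_{ij}\le1/2$, $\delta\ge1$, and $C$ is a universal constant.

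**Theorem 1.1** (Informal statement of Theorem 3.4 and Corollary 3.5). *We have*
$$\tfrac13\,\mathbb E\sqrt R\ \le\ \mathbb E\|\mathcal L-\bar{\mathcal L}\|\ \le\ C\big(\mathbb E\sqrt R\big)^{2/3}.$$
*Along any sequence of models, $\mathcal L$ concentrates near a deterministic matrix if and only if $R\to0$ in probability.*

The exponent $2/3$ cannot be improved. The dependence on $\sqrt R$ does become linear above the scale $\delta^{-1/2}$, and there it holds sample by sample.

**Theorem 1.2** (Informal statement of Theorem 3.1). *With probability at least $1-Ce^{-\delta}$,*
$$\sqrt R-\delta^{-1/2}\ \le\ \|\mathcal L-\bar{\mathcal L}\|\ \le\ C\big(\sqrt R+\delta^{-1/2}\big).$$

An *isolated edge* is a connected component with two nodes. It forces $R=1$. When $\delta$ is large, this is the only obstruction that survives a slight increase of the edge probabilities.

**Theorem 1.3** (Informal statement of Theorem 3.8). *If the expected number of isolated edges tends to infinity, then $\|\mathcal L-\bar{\mathcal L}\|\ge1/2$ with high probability. If it is bounded after each $p_{ij}$ is lowered to $1-(1-p_{ij})^{1-\eta}$, for some fixed small $\eta>0$, then $\|\mathcal L-\bar{\mathcal L}\|=O(\delta^{-1/2})$ with probability $1-O(e^{-\eta\delta})$.*

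In the second part of the paper we plant a signature on an arbitrary inhomogeneous graph and flip each sign with probability $s$. Above the threshold of Theorem 1.3, the least eigenvalue of $\mathcal L$ is $2s+O(\delta^{-1/2})$. Below it, the least eigenvalue is $0$. For the two-community model with edge probabilities $\gamma_1\log k/k$ and $\gamma_2\log k/k$, convergence to $2s$ is proved in [18] when $\gamma_1>\gamma_2>1$. We show that it holds exactly when $\gamma_1+\gamma_2>1/2$.

The proofs avoid union bounds over all $n$ nodes. If a model offers many chances for a rare fluctuation, it also offers many chances to create an isolated edge or a node with many pendant neighbors. Second moment arguments show that one of these then appears, and makes $R$ large. So the smallness of $R$ supplies the summability that a union bound needs.

### 1.1. Related work

For arbitrary $p_{ij}$, Oliveira [17] and Chung and Radcliffe [6] obtain the rate $\sqrt{\log n/\delta}$. Chung and Horn [4] treat random subgraphs of a fixed graph. The logarithm is removed from eigenvalue bounds in [5, 16] when $\bar A$ has low rank and $\delta$ exceeds a higher power of $\log n$.

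For $G(n,p)$, Coja-Oghlan [7] proves the rate $\delta^{-1/2}$ when $np\ge C\log n$. Hoffman, Kahle and Paquette [11] reach $np\ge(\frac12+\eta)\log n$ and show that $\frac12$ is optimal. Theirs is the closest earlier result, and Theorem 3.8 extends this threshold to arbitrary edge probabilities.

Deng, Ling and Strohmer [9] prove the bound $C\alpha^{5/2}/\min\{d_{\min},\delta\}^3$, where $\alpha\ge\max\{n\max p_{ij},c\log n\}$. Robertson [18] extends it to signs with $s_{ij}$ bounded away from $1/2$. Another line of work restores concentration by regularizing the matrix [3, 8, 13, 14]. We do not modify the matrix.

For matrices with independent entries, comparisons between the operator norm and the largest row norm go back to Seginer [19]; see also [1]. The dimension-free Gaussian theorem is due to Latała, van Handel and Youssef [12], and it is our main outside tool. Since $\sqrt R$ is the largest row norm of $I-\mathcal L$, our results are analogues of that theorem for a matrix with dependent entries.

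Three ideas are borrowed. The separate treatment of low-degree nodes comes from [7, 11]. The splitting of a graph into pieces with sparse rows or sparse columns comes from [14]. The block constructions in Section 5 adapt an example from [19].

### 1.2. Outline of this article

Section 2 fixes notation and collects preliminary lemmas. Section 3 contains the concentration theorems. Section 4 applies them to planted signatures, and Section 5 shows that they are sharp. Appendix A contains the deferred proofs.

## 2. Background

Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm. Eigenvalues are listed in increasing order. A sum $\sum_{ij}$ runs over unordered pairs of distinct nodes.

### 2.1. Signed graphs and orientations

We allow magnetic signatures. An edge $ij$ carries a complex number $\sigma_{ij}=\sigma_{ji}^*$ of modulus one, and signed graphs are the case $\sigma_{ij}=\pm1$. Let $X_{ij}$ be the indicator of the edge $ij$, so that $A_{ij}=X_{ij}\sigma_{ij}$. Put $N=D^{-1/2}AD^{-1/2}$, so $\mathcal L=I-N$.

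At an isolated node $i$ we take the row and column of $N$ to be zero, and set $R_i=0$. Thus $\mathcal L_{ii}=1$ at every node. Some authors put $\mathcal L_{ii}=0$ at isolated nodes; the two conventions agree on the remaining nodes. We always have $\|N\|\le1$ and $\|Ne_i\|^2=R_i$.

For a set $F$ of pairs, $M^F$ denotes the matrix $M$ with its entries outside $F$ set to zero.

**Lemma 2.1.** *Let $F$ be a set of edges, each given an orientation.*

1. *If every out-degree is at most $\ell$, then $\|N^F\|\le2\sqrt{\ell R}$.*
2. *If every node $i$ has in-degree at most $\theta d_i$, then $\|N^F\|\le2\sqrt\theta$.*

### 2.2. Random graphs and random matrices

From now on the variables $X_{ij}\sim\mathrm{Bernoulli}(p_{ij})$ and $\sigma_{ij}$, for $i<j$, are mutually independent. The laws of the $\sigma_{ij}$ are arbitrary. We write $G$ for the underlying graph and **always assume $\delta\ge1$**.

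Put $\bar N=\bar D^{-1/2}\bar A\bar D^{-1/2}$. Then $|\bar N_{ij}|\le p_{ij}(\bar d_i\bar d_j)^{-1/2}$, and $\|\mathcal L-\bar{\mathcal L}\|=\|N-\bar N\|\le2$. Part 2 of Lemma 2.1 also holds for $\bar N$, with each pair $ij$ counted with weight $p_{ij}$ and with $\bar d_i$ in place of $d_i$.

**Theorem 2.2** (Latała, van Handel and Youssef [12, Theorem 1.1]). *Let $Y$ be a real symmetric matrix whose entries on and above the diagonal are independent centered Gaussians of variances $b_{ij}^2$. Let $\beta_1\ge\dots\ge\beta_n$ be the numbers $\max_j|b_{ij}|$ in decreasing order. Then*
$$\mathbb E\|Y\|\le C\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+C\max_\ell\beta_\ell\sqrt{\log\ell}.$$

We use it in the following form. Let $\xi\circ M$ be the matrix with entries $\xi_{ij}M_{ij}$, where the $\xi_{ij}=\xi_{ji}$ are independent uniform signs.

**Lemma 2.3.** *Let $M$ be a fixed Hermitian matrix with zero diagonal. Suppose that $|M_{ij}|^2\le\theta$ and $\sum_j|M_{ij}|^2\le5\theta$ for all indices. Put $W=\sum_{ij:\,M_{ij}\ne0}\exp(-\theta/|M_{ij}|^2)$. Then $\mathbb P(\|\xi\circ M\|>C\sqrt\theta)\le4W$.*

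Call a node $j$ *low* if $d_j<\bar d_j/2$, and put $Z_j=\bar d_j\min\{1,(d_j/\bar d_j-1)^2\}$.

**Lemma 2.4.**

1. *Let $i\in[n]$, $J\subseteq[n]\setminus\{i\}$ and $\nu=\sum_{j\in J}p_{ij}e^{-\bar d_j/32}$. For every integer $\ell\ge1$,*
$$\mathbb P(i\text{ has at least }\ell\text{ low neighbors in }J)\le\frac{\nu^{\ell-1}}{\ell!}\sum_{j\in J}p_{ij}e^{-\ell\bar d_j/32}.$$
2. *If $0\le c_j\le1/12$ for all $j$, then $\mathbb E\exp(\sum_jc_jZ_j)\le\exp(7\sum_jc_j)$.*

Let $\mu$ be the expected number of isolated edges.

**Lemma 2.5.** *Suppose that all $p_{ij}\le1/2$. Then*
$$\mu\ge\sum_{ij}p_{ij}e^{-2(\bar d_i+\bar d_j)}\qquad\text{and}\qquad\mathbb P(G\text{ has an isolated edge})\ge\frac{\mu}{\mu+40}.$$

These lemmas are proved in Appendix A.1.

## 3. Concentration for normalized signed Laplacian matrices

### 3.1. The optimal rate

**Theorem 3.1.** *Let $\kappa\ge1$. Assume either that all $p_{ij}\le1/2$, or that $\kappa\delta\ge\log n$. With probability at least $1-Ce^{-\kappa\delta}$,*
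$$\sqrt R-\delta^{-1/2}\le\|\mathcal L-\bar{\mathcal L}\|\le C\sqrt\kappa\,\big(\sqrt R+\delta^{-1/2}\big).$$

All of our upper bounds pass through the next proposition. It places no restriction on the size of the $p_{ij}$.

**Proposition 3.2.** *Let $F$ be a set of pairs, and let $F_i=\{j:ij\in F\}$. Let $\theta,\varepsilon>0$ and $K\ge1$, and put $w_{ij}=\theta\bar d_i\bar d_j$. Assume:*

- **(H1)** *$w_{ij}\ge1$ for all $ij\in F$, and $\sum_{j\in F_i}p_{ij}/w_{ij}\le1$ for all $i$;*
- **(H2)** *$\sum_{ij\in F}p_{ij}e^{-w_{ij}}\le\varepsilon$;*
- **(H3)** *$\sum_{ij}p_{ij}e^{-K(\bar d_i+\bar d_j)}\le\varepsilon$.*

*Then, with probability at least $1-C\varepsilon$, the following all hold:*

- **(a)** *every node $i$ has at most $64K$ low neighbors $j$ with $\bar d_j\ge\bar d_i$;*
- **(b)** *every node $i$ has at most $\lceil100\theta\bar d_i\rceil$ low neighbors in $F_i$;*
- **(c)** *$\|(N-\bar N)^F\|\le C(\sqrt{KR}+\sqrt\theta)$.*

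The proof is in Appendix A.2. If $\theta=2K/\delta$, then $w_{ij}\ge2K\max\{\bar d_i,\bar d_j\}$. Hence
$$\text{for }F=\tbinom{[n]}2\text{ and }\theta=2K/\delta,\text{ (H3) implies (H1) and (H2).}\tag{1}$$

*Proof of Theorem 3.1.* We have $\|\bar Ne_i\|^2\le\sum_jp_{ij}/(\bar d_i\bar d_j)\le1/\delta$. So the lower bound holds for every sample.

By (1), the upper bound follows once (H3) holds with $K=3\kappa$ and $\varepsilon=e^{-\kappa\delta}$. If $\kappa\delta\ge\log n$, the sum in (H3) is at most $n^2e^{-6\kappa\delta}\le\varepsilon$.

Now suppose that all $p_{ij}\le1/2$. If $\mu\le e^{\kappa\delta}$, Lemma 2.5 bounds the sum by $\mu e^{-2\kappa\delta}\le\varepsilon$. If $\mu>e^{\kappa\delta}$, the same lemma gives an isolated edge with probability at least $1-40e^{-\kappa\delta}$. On that event $R=1$, and the bound follows from $\|\mathcal L-\bar{\mathcal L}\|\le2$. ∎

In particular, the observed minimum degree $d_{\min}$ certifies concentration by itself, whatever the number of nodes.

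**Corollary 3.3.** *If all $p_{ij}\le1/2$, then for every $\ell\ge1$,*
$$\mathbb P\big(d_{\min}\ge\ell\ \text{ and }\ \|\mathcal L-\bar{\mathcal L}\|>C\ell^{-1/2}\big)\le Ce^{-\ell/3}.$$

*Proof.* If $\delta\ge\ell/3$, use Theorem 3.1 and $R\le1/d_{\min}$. Otherwise $\mathbb P(d_{\min}\ge\ell)\le e^{2\delta-\ell}\le e^{-\ell/3}$, because $\mathbb Ee^{d_i}\le e^{2\bar d_i}$. ∎

### 3.2. A necessary and sufficient condition

We now remove $\delta$ from the bound. Write $\rho=\mathbb E\sqrt R$.

**Theorem 3.4.** *Assume that all $p_{ij}\le1/2$. Every deterministic matrix $M$ satisfies $\mathbb E\|\mathcal L-M\|\ge\rho/3$. For every $t\ge\rho$,*
$$\mathbb P\big(\|\mathcal L-\bar{\mathcal L}\|>Ct^{2/3}\big)\le C\,\mathbb P(\sqrt R>t).\tag{2}$$
*Consequently $\rho/3\le\mathbb E\|\mathcal L-\bar{\mathcal L}\|\le C\rho^{2/3}$.*

Since $R$ and $\|\mathcal L\|$ are bounded, convergence in probability and in mean agree here. This gives the following characterization.

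**Corollary 3.5.** *For any sequence of models with $p_{ij}\le1/2$ and $\delta\ge1$, the following are equivalent:*

1. *$\|\mathcal L-M_n\|\to0$ in probability for some deterministic matrices $M_n$;*
2. *$\|\mathcal L-\bar{\mathcal L}\|\to0$ in probability;*
3. *$R\to0$ in probability.*

*In particular, whether $\mathcal L$ concentrates does not depend on the laws of the signs.*

Two lemmas turn information about $R$ into information about the $p_{ij}$. Both are proved in Appendix A.2. The first is a truncated variance bound.

**Lemma 3.6.** *Let $t\ge\rho$ and $v_{ij}=t^2\bar d_i\bar d_j$. For every $i$,*
$$\sum_jp_{ij}\min\{v_{ij}^{-1},v_{ij}^{-1/2}\}\le5.$$

For the second, fix $0<\alpha\le1/9$. Call $i$ *heavy* if $\alpha\bar d_i\ge1$. For heavy $i$ put $b_i=\lceil8\alpha\bar d_i\rceil$, so that $8\le b_i\le9\alpha\bar d_i\le\bar d_i$. Let $d_i(\Lambda)$ be the number of neighbors $j$ of $i$ with $\bar d_j<\Lambda$.

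**Lemma 3.7.** *Assume that all $p_{ij}\le1/2$ and that $\mathbb P(R>\alpha)\le\varepsilon\le1/2$. Then there are deterministic numbers $\Lambda_i\ge1$, one for each heavy node, such that*
$$\mathbb P\big(d_i(\Lambda_i)\ge\ell b_i\big)\le e^{-\ell\Lambda_ib_i}\quad(\ell=1,2,\dots),\qquad\sum_{i\text{ heavy}}e^{-5\Lambda_ib_i}\le8\varepsilon.$$

The level $\Lambda_i$ divides the possible neighbors of $i$ into two groups. Those below it produce so few edges that no cancellation is needed. Those above it produce entries small enough for Proposition 3.2.

*Proof of Theorem 3.4.* For the lower bound, put $M'=I-M$. Each entry of $N$ vanishes with probability at least $1/2$, so $\mathbb E|N_{ji}-M'_{ji}|\ge|M'_{ji}|/2$. Jensen's inequality gives $\|M'e_i\|\le2\,\mathbb E\|N-M'\|$ for every $i$. Now take expectations in
$$\sqrt R\le\|N-M'\|+\max_i\|M'e_i\|.$$

To prove (2), put $\alpha=t^{4/3}$ and $\varepsilon=\mathbb P(\sqrt R>t)$. By enlarging $C$ we may assume $\alpha\le1/9$ and $\varepsilon\le1/2$. Then $t^2\le\alpha$, so Lemma 3.7 applies. An isolated edge forces $R=1$, so Lemma 2.5 gives
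$$\sum_{ij}p_{ij}e^{-2(\bar d_i+\bar d_j)}\le\mu\le80\varepsilon.\tag{3}$$

Label the nodes so that $\bar d_1\le\dots\le\bar d_n$. Put a pair $j<i$ in

- $\mathcal A$ if $i$ is heavy and $\bar d_j\ge\Lambda_i$;
- $\mathcal B$ if $i$ is heavy and $\bar d_j<\Lambda_i$;
- $\mathcal C$ if $i$ is not heavy.

We show that, outside an event of probability $C\varepsilon$, each class contributes at most $C\sqrt\alpha=Ct^{2/3}$ to $\|N-\bar N\|$. We include $\{R>t^2\}$ in the exceptional event.

*The class $\mathcal A$.* Take $\theta=50\alpha$ and $w_{ij}=\theta\bar d_i\bar d_j$. On $\mathcal A$ we have $w_{ij}\ge50\max\{1,v_{ij}\}$. Lemma 3.6 therefore gives $\sum_{j:\,ij\in\mathcal A}p_{ij}/w_{ij}\le1/10$ for every $i$, which verifies (H1).

For a pair $j<i$ in $\mathcal A$ we also have $0.9\,w_{ij}\ge5\Lambda_ib_i$. Hence $e^{-w_{ij}}\le10e^{-5\Lambda_ib_i}/w_{ij}$, and
$$\sum_{ij\in\mathcal A}p_{ij}e^{-w_{ij}}\le\sum_{i\text{ heavy}}e^{-5\Lambda_ib_i}\le8\varepsilon.$$
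By this and (3), Proposition 3.2 applies with $F=\mathcal A$, $K=2$, and $80\varepsilon$ in place of $\varepsilon$. Conclusion (c) gives $\|(N-\bar N)^{\mathcal A}\|\le C\sqrt\alpha$.

*The class $\mathcal B$.* Orient each pair $j<i$ from $j$ to $i$. Lemma 3.7 gives
$$\mathbb E\,d_i(\Lambda_i)\le b_i\sum_{\ell\ge0}e^{-\ell}\le18\alpha\bar d_i.$$
So $\|\bar N^{\mathcal B}\|\le C\sqrt\alpha$ by the weighted form of Lemma 2.1(2).

Except with probability $8\varepsilon$, every heavy $i$ has $d_i(\Lambda_i)<5b_i$. If $i$ is not low, its in-degree is then at most $90\alpha d_i$, and Lemma 2.1(2) handles the edges pointing to such nodes. The edges pointing to low nodes have out-degrees at most $128$, by conclusion (a) of Proposition 3.2, and Lemma 2.1(1) handles them. Thus $\|N^{\mathcal B}\|\le C\sqrt\alpha$.

*The class $\mathcal C$.* Here $\bar d_i,\bar d_j<1/\alpha$, so $\max\{1,v_{ij}^{1/2}\}\le t/\alpha$. Therefore
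$$|\bar N_{ij}|\le t\,p_{ij}v_{ij}^{-1/2}\le\frac{t^2}\alpha\,p_{ij}\min\{v_{ij}^{-1},v_{ij}^{-1/2}\}.$$
The norm of a Hermitian matrix is at most its largest absolute row sum. So Lemma 3.6 gives $\|\bar N^{\mathcal C}\|\le5t^2/\alpha=5t^{2/3}$.

By (3), $\sum_{ij\in\mathcal C}p_{ij}\le80\varepsilon e^{4/\alpha}$. Given $X_{ij}=1$, either endpoint $u$ satisfies $\mathbb Ee^{d_u}\le e^{1+2\bar d_u}\le e^{3/\alpha}$. It therefore has degree above $7/\alpha$ with conditional probability at most $e^{-4/\alpha}$. So, except with probability $160\varepsilon$, every edge in $\mathcal C$ has $|N_{ij}|\ge\alpha/7$. The absolute row sums of $N^{\mathcal C}$ are then at most $7R/\alpha\le7t^{2/3}$. This proves (2).

Integrating (2) in the variable $t^{2/3}$ gives $\mathbb E\|\mathcal L-\bar{\mathcal L}\|\le C\rho^{2/3}+C\,\mathbb ER^{1/3}$. Finally, $\mathbb ER^{1/3}\le\rho^{2/3}$ by Jensen's inequality. ∎

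### 3.3. The threshold

For $0<a\le1$, let $\mu_a$ be the expected number of isolated edges when each $p_{ij}$ is replaced by $1-(1-p_{ij})^a$. If edges arrive at independent exponential times and $G$ is the graph at time $1$, then $\mu_a$ refers to the graph at time $a$.

**Theorem 3.8.** *Let $0<\eta<1/2$ and $B\ge1$. Assume one of the following:*

- **(i)** *all $p_{ij}\le1/2$, and $\mu_{1-\eta}\le B$;*
- **(ii)** *$\delta\ge(\frac12+\eta)\log n$, with no restriction on the $p_{ij}$.*

*Then there is $C'=C'(\eta,B)$ such that, with probability at least $1-C'e^{-\eta\delta}$,*
$$\|\mathcal L-\bar{\mathcal L}\|\le C'\delta^{-1/2}.$$
*Conversely, in any model with all $p_{ij}\le1/2$, we have $\|\mathcal L-\bar{\mathcal L}\|\ge1/2$ with probability at least $1-40/\mu$.*

*Proof.* An isolated edge $ij$ has $|N_{ij}|=1$, while $|\bar N_{ij}|\le1/2$. So the converse follows from Lemma 2.5.

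Put $h_{ij}=\min\{-\log(1-p_{ij}),2p_{ij}\}$ and $h_i=\sum_jh_{ij}$, so that $\bar d_i\le h_i\le2\bar d_i$. Under either hypothesis there is $B'=B'(\eta,B)$ with
$$\sum_{ij}p_{ij}e^{-(1-\eta)(h_i+h_j)}\le B'.\tag{4}$$
Under (i), this holds because $h_{ij}=-\log(1-p_{ij})$ and $1-(1-p)^{1-\eta}\ge(1-\eta)p$. Under (ii), the inequality $2xy\le x^2+y^2$ bounds the sum by $\sum_i\bar d_ie^{-2(1-\eta)\bar d_i}$. Each term is $O_\eta(1/n)$, since $(1-\eta)(1+2\eta)>1$.

By (4), hypothesis (H3) holds with $K=3$ and $\varepsilon=B'e^{-2\delta}$. Apply (1) and Proposition 3.2. With probability at least $1-CB'e^{-2\delta}$, we get $\|N-\bar N\|\le C(\sqrt R+\delta^{-1/2})$, and each node $i$ has at most $601\bar d_i/\delta$ low neighbors. It remains to bound $R$.

Choose $y$ with $e^{2-y}=\eta/4$, and put $\beta=\eta/(4y)$. Call $i$ *very low* if $d_i\le\beta\bar d_i$. Since $1-p_{ij}\le e^{-h_{ij}}$ and $p_{ij}\le h_{ij}\le2$,
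$$\mathbb Ee^{-yX_{ij}}\le e^{-h_{ij}}(1+h_{ij}e^{2-y})\le e^{-(1-\eta/4)h_{ij}}.$$
Apply the exponential Markov inequality to the number of edges other than $ij$ that meet $i$ or $j$. This gives
$$\mathbb P(ij\text{ is an edge and both ends are very low})\le e^4p_{ij}e^{-(1-\eta/2)(h_i+h_j)}.$$
By (4), no such edge exists, except with probability $e^4B'e^{-\eta\delta}$.

If $i$ is very low, all its neighbors then have degree above $\beta\delta$, so $R_i\le1/(\beta\delta)$. If $i$ is not very low, separating its low neighbors from the others gives $R_i\le601/(\beta\delta)+2/\delta$. ∎

**Remark 3.9.** The rate $\delta^{-1/2}$ is optimal whenever $p_{ij}\le1/2$ and the average expected degree is $O(\delta)$. Indeed, $\sum_id_iR_i$ equals the number of non-isolated nodes, and each node is isolated with probability at most $1/e$. Markov's inequality then gives $R=\Omega(1/\delta)$ with probability at least $1/4$. By Theorem 3.4, $\mathbb E\|\mathcal L-M\|=\Omega(\delta^{-1/2})$ for every deterministic $M$.

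## 4. Application: Spectral properties of planted signatures

### 4.1. Arbitrary edge probabilities

**Definition 4.1** (Planted signature model). Fix edge probabilities $P=(p_{ij})$, labels $x_1,\dots,x_n$ of modulus one, and $0<s<1/2$. For $i<j$ put $\sigma_{ij}=x_ix_j^*\zeta_{ij}$, where the $\zeta_{ij}$ are independent, have modulus one, and have mean $1-2s$.

When $x_i,\zeta_{ij}\in\{\pm1\}$, each planted sign is flipped with probability $s$. Complex labels give the $U(1)$ synchronization problem proposed for study in [18]. Let $g=\lambda_2(I-\bar D^{-1/2}P\bar D^{-1/2})$ be the spectral gap of the mean unsigned graph. Let $u$ be a unit eigenvector for $\lambda_1(\mathcal L)$. Put $\hat x_i=u_i/|u_i|$, with $\hat x_i=1$ if $u_i=0$.

**Corollary 4.2.** *Assume (i) or (ii) of Theorem 3.8. There is $C'=C'(\eta,B)$ such that, with probability at least $1-C'e^{-\eta\delta}$,*
$$|\lambda_1(\mathcal L)-2s|\le\frac{C'}{\sqrt\delta},\qquad\text{and, if }g>0,\qquad\min_{|\tau|=1}\frac{\sum_i\bar d_i|\tau\hat x_i-x_i|^2}{\sum_i\bar d_i}\le\frac{C'}{(1-2s)^2g^2\delta}.$$
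*Conversely, in any planted model with all $p_{ij}\le1/2$, the following holds with probability at least $1-40/\mu$: we have $\lambda_1(\mathcal L)=0$, with an eigenvector supported on two nodes.*

The eigenvalue estimate needs no expansion or regularity of $P$. The proof is in Appendix A.3.

### 4.2. The signed stochastic block model

Take $n=2k$, with $x_i=1$ on one half of the nodes and $x_i=-1$ on the other, and let $\zeta_{ij}\in\{\pm1\}$. Let $p_{ij}=\gamma_1\log k/k$ within the halves and $p_{ij}=\gamma_2\log k/k$ between them. Fix $\gamma_1>\gamma_2>0$ and $s$. This is the sparse setting of [18].

**Corollary 4.3.** *With probability tending to one as $k\to\infty$, the following hold.*

1. *If $\gamma_1+\gamma_2>1/2$, then $\lambda_1(\mathcal L)=2s+O((\log k)^{-1/2})$. Up to a global sign, $\hat x$ mislabels $O(k/\log k)$ nodes.*
2. *If $\gamma_1+\gamma_2\le1/2$, then $\lambda_1(\mathcal L)=0$.*

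## 5. Examples

**Example 5.1** (Concentration with many isolated nodes). Take a copy of $G(n,1/2)$ and add $n$ new nodes, each joined to each old node with probability $1/n$. Then $\delta=1$, and a constant fraction of the nodes are isolated. With high probability each old node has degree at least $n/4$ and at most $\log n$ new neighbors. So $R=O(\log n/n)$, and $\mathcal L$ concentrates by Corollary 3.5. Thus $\delta\to\infty$ is not necessary for concentration.

**Example 5.2** (The exponent $2/3$ and the term $\delta^{-1/2}$ are both needed). Let $\ell$ be large and let all signs be positive. Take $2^{\binom\ell2}$ disjoint blocks of $\ell$ nodes, and a core of $n_0$ further nodes. Put $p_{ij}=1/2$ inside each block and inside the core, and $p_{ij}=0$ between blocks. Join block nodes to core nodes with a common probability, chosen so that block nodes have expected degree $\delta=24\ell^2$.

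By Chernoff's bound, all block nodes have degree in $[\delta/2,3\delta/2]$, except with probability $e^{-\ell^2}$. On that event the edges inside blocks contribute at most $4\ell/\delta^2$ to any $R_i$. The contribution of edges meeting the core tends to zero in probability as $n_0\to\infty$. So $\rho\le C\ell^{-3/2}$ once $n_0$ is large.

With probability at least $1-1/e$, some block is a complete graph. If the degree bounds also hold, testing $N-\bar N$ on the indicator of that block gives
$$\|N-\bar N\|\ge(\ell-1)\Big(\frac2{3\delta}-\frac1{2\delta}\Big)\ge\frac c\ell.$$
Hence $\mathbb E\|\mathcal L-\bar{\mathcal L}\|\ge c\max\{\rho^{2/3},\delta^{-1/2}\}$, although $\rho=o(\delta^{-1/2})$.

**Example 5.3** (Edge probabilities equal to one). Let $G$ be a deterministic disjoint union of cliques on $\delta+1$ nodes, with uniform signs, where $\sqrt{\log n}\le\delta\le\log n$. Then $R=1/\delta$ and $\bar N=0$. With high probability some clique contains $\lfloor\sqrt{\log n}\rfloor$ nodes spanning only positive edges. Therefore $\|\mathcal L-\bar{\mathcal L}\|\ge c\sqrt{\log n}/\delta$.

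This matches Theorem 3.1 with $\kappa=\log n/\delta$. Taking $\delta=\lceil\sqrt{\log n}\rceil$ shows that Corollary 3.5 fails if the restriction on the $p_{ij}$ is dropped. For models with probabilities near one and $\delta=o(\log n)$, we claim only the bounds of Theorem 3.1.

## Appendix A. Missing proofs

### A.1. Proofs from Section 2

*Proof of Lemma 2.1.* Write $N^F=T+T^*$, where $T$ keeps the entry $N_{ij}$ when the edge is oriented $i\to j$. Under the first hypothesis, Cauchy–Schwarz gives
$$\|Tz\|^2\le\ell\sum_{i\to j}|N_{ij}|^2|z_j|^2\le\ell R\|z\|^2.$$
Under the second, Cauchy–Schwarz gives $|(Tz)_i|^2\le\sum_{j:\,i\to j}|z_j|^2/d_j$, since row $i$ has at most $d_i$ nonzero entries. Summing over $i$ gives $\|Tz\|^2\le\theta\|z\|^2$. For $\bar N$, the corresponding inequality is $|(Tz)_i|^2\le\sum_{j:\,i\to j}p_{ij}|z_j|^2/\bar d_j$. ∎

*Proof of Lemma 2.3.* We may assume $M\ne0$ and $W\le1$. Let $\beta_1\ge\beta_2\ge\cdots$ be the row maxima of $(|M_{ij}|)$. If $\beta_\ell>0$, then at least $\ell/2$ pairs have $|M_{ij}|\ge\beta_\ell$. Hence $(\ell/2)e^{-\theta/\beta_\ell^2}\le1$. Together with $\beta_\ell^2\le\theta$, this gives $\beta_\ell^2\log\ell\le2\theta$.

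Replacing uniform signs by standard Gaussians decreases an expected norm by at most a factor $\sqrt{\pi/2}$. So Theorem 2.2 gives $\mathbb E\|\xi\circ M'\|\le C\sqrt\theta$ for every real symmetric $M'$ with $|M'_{ij}|\le|M_{ij}|$.

To pass to complex entries, note that $\xi\circ M$ is four times the average of its $U\times U^c$ block over all $U\subseteq[n]$. The real and imaginary parts of such a block have the same norms as their symmetric dilations, which are of the form $\xi\circ M'$. Thus $\mathbb E\|\xi\circ M\|\le C\sqrt\theta$.

Finally, $\xi\mapsto\|\xi\circ M\|$ is a seminorm with Lipschitz constant at most $\sqrt2\beta_1$. By Talagrand's inequality [15, Theorem 4.7], it exceeds its median by more than $r$ with probability at most $4\exp(-r^2/(16\beta_1^2))$. The median is at most twice the mean. Take $r=4\sqrt\theta$ and use $e^{-\theta/\beta_1^2}\le W$. ∎

*Proof of Lemma 2.4.* Each $X_{ij}$ affects exactly two degrees. So Finner's inequality [10] gives
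$$\mathbb E\prod_jf_j(d_j)\le\prod_j\big(\mathbb Ef_j(d_j)^2\big)^{1/2}\qquad\text{for all }f_j\ge0.\tag{5}$$

For part 1, Chernoff's bound gives $\mathbb P(j\text{ is low})\le e^{-\bar d_j/8}$. Being low is a decreasing event. By Harris's inequality and (5), a set $J'$ consists of low neighbors of $i$ with probability at most $\prod_{j\in J'}p_{ij}e^{-\bar d_j/16}$. Summing over the $\ell$-subsets of $J$ gives the bound
$$\frac1{\ell!}\Big(\sum_{j\in J}p_{ij}e^{-\bar d_j/16}\Big)^\ell.$$
Hölder's inequality with weights $p_{ij}e^{-\bar d_j/32}$ completes the proof.

For part 2, Chernoff's bound gives $\mathbb P(Z_j\ge z)\le2e^{-z/3}$, so $\mathbb Ee^{Z_j/6}\le3$. By Jensen's inequality, $(\mathbb Ee^{2c_jZ_j})^{1/2}\le3^{6c_j}\le e^{7c_j}$. Now apply (5). ∎

*Proof of Lemma 2.5.* The first claim follows from $1-p\ge e^{-2p}$ for $p\le1/2$.

Let $Y$ count isolated edges, and let $\pi_e$ be the probability that the pair $e$ is one. Distinct intersecting pairs cannot both be isolated edges. Two disjoint pairs $e,f$ both are with probability
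$$\pi_e\pi_f\prod_{i\in e,\,j\in f}(1-p_{ij})^{-1}\le\pi_e\pi_f\Big(1+16\sum_{i\in e,\,j\in f}p_{ij}\Big).$$
Put $z_i=\sum_{e\ni i}\pi_e$. Then $\sum_iz_i=2\mu$. Also $z_i\le\mathbb P(d_i=1)\le2\bar d_ie^{-\bar d_i}$, so $\bar d_iz_i\le8/e^2$. Therefore
$$\operatorname{Var}Y\le\mu+16\sum_i\sum_jp_{ij}z_iz_j\le\mu+16\sum_i\bar d_iz_i^2\le40\mu.$$
The claim follows from $\mathbb P(Y>0)\ge\mu^2/\mathbb EY^2$. ∎

### A.2. Proofs from Section 3

*Proof of Proposition 3.2.* We may assume $\varepsilon\le e^{-2}$. Put $q_i=\sum_{j\in F_i}p_{ij}e^{-w_{ij}}$. By (H2), $q_i\le\varepsilon$ and $\sum_iq_i\le2\varepsilon$.

**Step 1: low neighbors.** For (a), apply Lemma 2.4(1) with $J=\{j\ne i:\bar d_j\ge\bar d_i\}$ and $\ell=\lceil64K\rceil$. Here $\nu\le\bar d_ie^{-\bar d_i/32}\le12$, so $\nu^{\ell-1}/\ell!\le e^{12}$. Also $\ell\bar d_j/32\ge K(\bar d_i+\bar d_j)$ for $j\in J$. Summing over $i$ and using (H3), we see that (a) fails with probability at most $2e^{12}\varepsilon$.

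For (b), take $J=F_i$ and $\ell=m+1$, where $m=\lceil100\theta\bar d_i\rceil$. By (H1),
$$\nu\le32\sum_{j\in F_i}p_{ij}/\bar d_j\le32\theta\bar d_i,$$
so $\nu^m/m!\le(e\nu/m)^m\le1$. Also $\ell\bar d_j/32\ge w_{ij}$. Thus (b) fails at $i$ with probability at most $q_i$.

**Step 2: edges with a low endpoint.** Assume (a) and (b). Divide the edges of $F$ that have a low endpoint into three groups.

- Both ends are low. Orient the edge toward an end of larger expected degree. The out-degrees are at most $64K$.
- The end $j$ is low, the end $i$ is not, and $\theta\bar d_i<1$. Orient $i\to j$. The out-degrees are at most $100$.
- The end $j$ is low, the end $i$ is not, and $\theta\bar d_i\ge1$. Orient $j\to i$. The in-degree of $i$ is at most $202\theta d_i$.

By Lemma 2.1, these edges contribute at most $C(\sqrt{KR}+\sqrt\theta)$ to the norm.

**Step 3: the remaining edges.** Put $M=\bar D^{-1/2}A^F\bar D^{-1/2}$, so that $\mathbb EM=\bar N^F$. Let $\Theta$ be diagonal, with $\Theta_{jj}=0$ if $j$ is low and $\Theta_{jj}=(\bar d_j/d_j)^{1/2}$ otherwise. After removing the edges of Step 2, what is left of $(N-\bar N)^F$ is
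$$\Theta M\Theta-\bar N^F=\Theta(M-\mathbb EM)\Theta+(\Theta-I)\bar N^F\Theta+\bar N^F(\Theta-I).$$
Since $\|\Theta\|\le\sqrt2$, its norm is at most
$$2\|M-\mathbb EM\|+3\|(\Theta-I)\bar N^F\|.\tag{6}$$

We have $(\Theta_{jj}-1)^2\le4Z_j/\bar d_j$. For low $j$ this holds because $Z_j\ge\bar d_j/4$. For other $j$ it holds because $|a^{-1/2}-1|\le\min\{1,|a-1|\}$ when $a\ge1/2$. Cauchy–Schwarz gives $|(\bar N^Fz)_j|^2\le\sum_{i\in F_j}p_{ij}|z_i|^2/\bar d_i$. Hence
$$\|(\Theta-I)\bar N^F\|^2\le4\theta\max_i\sum_{j\in F_i}\frac{p_{ij}Z_j}{w_{ij}}.\tag{7}$$

**Step 4: row sums.** We claim that, except with probability $3q_i$,
$$\sum_{j\in F_i}\frac{X_{ij}}{w_{ij}}\le5\qquad\text{and}\qquad\sum_{j\in F_i}\frac{p_{ij}Z_j}{w_{ij}}\le31.\tag{8}$$
This is trivial if $q_i=0$. Otherwise write $q_i=e^{-2\tau}$, where $\tau\ge1$.

The indices $j\in F_i$ with $w_{ij}<\tau$ have total mass $\sum p_{ij}\le e^\tau q_i=e^{-\tau}$. Except with probability $q_i$, at most one of them is a neighbor of $i$, and it contributes at most $1$ to the first sum. Let $S$ be the rest of that sum. Since $e^a-1\le2a$ on $[0,1]$, (H1) gives $\mathbb Ee^{\tau S}\le e^{2\tau}$. Hence $\mathbb P(S>4)\le q_i$.

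Every $j\in F_i$ has $p_{ij}/w_{ij}\le1/\tau$, because either $w_{ij}\ge\tau$ or $p_{ij}\le e^{-\tau}$. Apply Lemma 2.4(2) with $c_j=\tau p_{ij}/(12w_{ij})$ for $j\in F_i$. It shows that the second sum exceeds $31$ with probability at most $e^{(7-31)\tau/12}=q_i$. This proves the claim.

So (8) holds for all $i$, except with probability $6\varepsilon$. By (7), the second term of (6) is then at most $C\sqrt\theta$.

**Step 5: the centered term.** For $ij\in F$ we have $|M_{ij}|^2=\theta X_{ij}/w_{ij}\le\theta$. So $\operatorname{Var}(z^*Mz)\le2\theta$ for each fixed unit vector $z$.

Let $M'$ be an independent copy of $M$. Given $M$, choose a unit vector $z$ with $|z^*(M-\mathbb EM)z|=\|M-\mathbb EM\|$. By Chebyshev's inequality, $|z^*(M'-\mathbb EM)z|\le2\sqrt\theta$ with probability at least $1/2$. Also, $M-M'$ has the same law as $\xi\circ(M-M')$. Therefore, for every $r>0$,
$$\mathbb P\big(\|M-\mathbb EM\|>2r+2\sqrt\theta\big)\le2\,\mathbb P(\|M-M'\|>2r)\le4\,\mathbb P(\|\xi\circ M\|>r).$$

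When (8) holds for all $i$, Lemma 2.3 applies conditionally on $M$, with $W=\sum_{ij\in F}X_{ij}e^{-w_{ij}}$. By (H2), $\mathbb EW\le\varepsilon$. Thus $\mathbb P(\|\xi\circ M\|>C\sqrt\theta)\le10\varepsilon$. This bounds the first term of (6) and proves (c). ∎

*Proof of Lemma 3.6.* Let $\Sigma$ be the sum in question. Put $a_j=\min\{1,v_{ij}^{-1/2}\}$ and $U=\sum_jX_{ij}a_j^2$. Then $\Sigma=\sum_jp_{ij}a_jv_{ij}^{-1/2}$ and $\mathbb EU\le\Sigma$. By Cauchy–Schwarz,
$$\sqrt{R_i}\ge\sum_{j\sim i}a_j(d_id_jU)^{-1/2}.$$
Given $X_{ij}=1$, the means of $d_i$, $d_j$ and $U$ are at most $2\bar d_i$, $2\bar d_j$ and $1+\Sigma$. The function $(x,y,z)\mapsto(xyz)^{-1/2}$ is convex on the positive orthant. Jensen's inequality therefore gives
$$t\ge\mathbb E\sqrt{R_i}\ge\sum_j\frac{p_{ij}a_j}{2\sqrt{\bar d_i\bar d_j(1+\Sigma)}}=\frac{t\,\Sigma}{2\sqrt{1+\Sigma}}.$$
Hence $\Sigma\le5$. ∎

*Proof of Lemma 3.7.* The function $f_i(\Lambda)=\mathbb P(d_i(\Lambda)\ge b_i)$ is nondecreasing and left-continuous. It vanishes at $\Lambda=1$. It is positive for large $\Lambda$, because $b_i\le\bar d_i$. So there is a largest $\Lambda_i\ge1$ with $f_i(\Lambda_i)\le e^{-\Lambda_ib_i}$. Reveal the pairs counted by $d_i(\Lambda_i)$ one at a time, and restart the count after every $b_i$ edges. This gives the first assertion.

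Call $j$ *eligible* for $i$ if $\bar d_j\le\Lambda_i$. Letting $\Lambda$ decrease to $\Lambda_i$ shows that
$$\mathbb P(i\text{ has at least }b_i\text{ eligible neighbors})\ge e^{-\Lambda_ib_i}.\tag{9}$$

For $Q\subseteq[n]$, let $G-Q$ be the graph with the nodes of $Q$ deleted. Call a heavy node $i\notin Q$ a *center* of $G-Q$ if the following hold in that graph:

- $i$ has degree at most $3\bar d_i$ and has at least $b_i$ eligible neighbors;
- the set $J_i$ of its first $b_i$ eligible neighbors, in the order of $[n]$, consists of nodes of degree one.

Since $b_i\ge2$, the sets $\{i\}\cup J_i$ for different centers are disjoint.

Let $\chi_i$ be Bernoulli variables of mean $\frac12e^{-2\Lambda_ib_i}$, independent of each other and of $G$. Let $Y_Q$ be the number of centers $i$ of $G-Q$ with $\chi_i=1$. Put $m=\max_Q\mathbb EY_Q$.

First we show that, for every $Q$,
$$\mathbb P(Y_Q>0)\le\varepsilon.\tag{10}$$
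Condition on $G-Q$. For a center $i$, let $E_i$ be the event that $J_i$ has no edge to $Q$ and $i$ has at most $2\bar d_i$ edges to $Q$. These events involve disjoint sets of pairs, so they are independent. By Markov's inequality and $1-p\ge e^{-2p}$, each has probability at least $\mathbb E\chi_i$. Thus some $E_i$ occurs with at least the conditional probability that $Y_Q>0$. On $E_i$, the node $i$ has degree at most $5\bar d_i$ in $G$ and has at least $b_i$ neighbors of degree one. So $R_i\ge b_i/(5\bar d_i)>\alpha$. This proves (10).

Next we show that
$$\mathbb EY_Q^2\le(1+m)\,\mathbb EY_Q.\tag{11}$$
Condition on the event that $i$ is a center of $G-Q$, that $J_i=J$, and that $\chi_i=1$. Put $Q'=Q\cup\{i\}\cup J$. The event depends only on $\chi_i$ and on pairs meeting $\{i\}\cup J$, so it is independent of $Y_{Q'}$. By disjointness, every other center of $G-Q$ is a center of $G-Q'$. Hence $Y_Q\le1+Y_{Q'}$ on this event. Summing over $i$ and $J$ proves (11).

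Choose $Q$ with $\mathbb EY_Q=m$. Cauchy–Schwarz, (10) and (11) give $m^2\le\varepsilon m(1+m)$. Since $\varepsilon\le1/2$, we get $m\le2\varepsilon$.

It remains to bound $\mathbb EY_\varnothing$ from below. Reveal the pairs from $i$ to its eligible nodes in order, until $b_i$ edges have been found. By (9), this succeeds with probability at least $e^{-\Lambda_ib_i}$. The unrevealed pairs at $i$ then contain at most $2\bar d_i$ edges with probability at least $1/2$. Independently, $J_i$ meets no further edge with probability at least $e^{-2\Lambda_ib_i}$. Including the factor $\mathbb E\chi_i$, we obtain
$$\frac14\sum_{i\text{ heavy}}e^{-5\Lambda_ib_i}\le\mathbb EY_\varnothing\le2\varepsilon.\qquad∎$$

### A.3. Proofs from Section 4

*Proof of Corollary 4.2.* Conjugation by $\operatorname{diag}(x)$ turns $\bar{\mathcal L}$ into
$$2sI+(1-2s)(I-\bar D^{-1/2}P\bar D^{-1/2}).$$
So $\lambda_1(\bar{\mathcal L})=2s$, with unit eigenvector $\bar u_i=x_i(\bar d_i/\sum_j\bar d_j)^{1/2}$. The next eigenvalue is $2s+(1-2s)g$.

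Put $\Delta=\|\mathcal L-\bar{\mathcal L}\|$. Weyl's inequality gives $|\lambda_1(\mathcal L)-2s|\le\Delta$, and hence $\|(\bar{\mathcal L}-2sI)u\|\le2\Delta$. The component of $u$ orthogonal to $\bar u$ therefore has norm at most $2\Delta/((1-2s)g)$. For a suitable $\tau$ of modulus one, which is $\pm1$ in the real case,
$$\|\tau u-\bar u\|^2\le\frac{8\Delta^2}{(1-2s)^2g^2}.$$
The triangle inequality gives $|\bar u_i|\,|\tau\hat x_i-x_i|\le2|\tau u_i-\bar u_i|$. Both estimates now follow from Theorem 3.8.

For the converse, $\mathcal L$ is positive semidefinite, and its $2\times2$ block at an isolated edge is singular. Apply Lemma 2.5. ∎

*Proof of Corollary 4.3.* Put $\gamma=\gamma_1+\gamma_2$. Then $\delta=(\gamma+o(1))\log n$ and $g\to2\gamma_2/\gamma>0$. If $\gamma>1/2$, hypothesis (ii) of Theorem 3.8 holds for some fixed $\eta$ and all large $k$. If $\gamma\le1/2$, then $\mu=(1+o(1))\gamma k^{1-2\gamma}\log k\to\infty$. In each case the claim follows from Corollary 4.2. ∎
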